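# THE EXACT WORST-CASE RATE OF COLUMN GENERATION FOR SEMI-INFINITE PROGRAMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenberg's convergence theorem for column generation is given a sharp quantitative form, with no restriction on which optimal multiplier the master program returns. Fix the number $m\ge3$ of constraints. Assume an interiority condition weaker than Greenberg's, exact pricing, retention of all columns, and that no initial policy is already optimal with every constraint tight. Then the upper and lower bounds agree to within $\varepsilon$ after
$$O\!\left(\varepsilon^{-(m-2)/2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$$
iterations, and this order is attained in the worst case. If pricing secures only a fixed fraction of the best reduced cost, the exact order becomes $\varepsilon^{-(m-1)/2}$.

**Keywords:** Column generation, Cutting planes, Lagrange multipliers, Semi-infinite programming, Degeneracy.

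## INTRODUCTION

Our subject is the speed of column generation for semi-infinite linear programs. In multiplier space this procedure is the cutting-plane method of Cheney and Goldstein (3) and Kelley (7). Greenberg (5), extending Nemhauser and Widhelm (10), allowed equality constraints. He proved under an Extended Slater Condition that the multipliers have limit points and that all of these are optimal. Magnanti, Shapiro and Wagner (9) obtained related results. Greenberg's theorem lets the master return any optimal multiplier, and it gives no rate.

The rates published since leave a wide gap. For Kelley's method in $m$ variables, Lan (8, Proposition 1) proves the bound $O(\varepsilon^{-m})$. An example of Nemirovski, presented in (6, Chapter XV), needs order $\varepsilon^{-(m-2)/2}$ iterations. The same two exponents appear in the upper and lower bounds of Zhang and Sun (13) for convex multistage problems.

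We close the gap for every fixed $m\geq 3$, under the assumptions listed in the abstract. Nemirovski's exponent is the correct one, but the worst case exceeds his bound by a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The worst case is taken over programs with uniformly bounded data and over the choices made in degenerate masters. We also show, for $m\ge2$, that an entire run contains only $O(\varepsilon^{-(m-1)/2})$ multipliers that fail to be $\varepsilon$-optimal. This bound is sharp as well. Finally, we examine inexact pricing and programs for which no optimal multiplier exists.

Several devices are borrowed. Displacing points along unit normals is due to Dudley (4) and to Bronshtein and Ivanov (2). Bases of maximal determinant are used as in (1). Inequality (E6) below is the one behind Radzik's analysis (11) of the discrete Newton method. Each stage of our lower bound uses Nemirovski's idea of forcing the cuts to cover a sphere.

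## PROGRAM DESCRIPTION

Let $S$ be a nonempty compact subset of a Euclidean space, and let $f:S\to R$ and $g:S\to R^m$ be continuous. Each relation $\rho_i$ is one of $\le$, $=$, $\ge$. Norms are Euclidean, and $K\ge1$ bounds both $|f|$ and $|g|$.

Points of $S$ are *policies*. A *mixed strategy* $w$ is a probability distribution on $S$ with finite support, and $E_w$ denotes expectation. The program is
$$\text{Maximize } E_w(f):\quad E_w(g)\ \rho\ 0 .$$

Let $Y$ be the set of $y\in R^m$ with $y_i\ge0$ when $\rho_i$ is $\le$, and $y_i\le0$ when $\rho_i$ is $\ge$. The *column* of a policy $x$ is the affine function $y\mapsto f(x)-y\cdot g(x)$. Put
$$L(y)=\max_{x\in S}\{f(x)-y\cdot g(x)\},\qquad z^*=\inf_{y\in Y}L(y).$$
Every feasible $w$ has $E_w(f)\le z^*$.

Column generation starts from $n_0$ initial policies that support a feasible mixed strategy. We index them by integers $j\le0$, and index the policy generated at iteration $t$ by $t$. For policy $j$ we write $f_j$, $g_j$ and $a_j(y)=f_j-y\cdot g_j$.

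At iteration $t=1,2,\dots$ the *master* is the program restricted to policies $j<t$. Let $z_t$ be its value, $w^t$ an optimal solution, and $y^t$ **any** optimal multiplier. Thus $y^t$ minimizes $\max_{j<t}a_j$ over $Y$, and the minimum is $z_t$. Define the current gap and the certified gap by
$$\gamma_t=L(y^t)-z_t,\qquad \Delta_t=\min_{s\le t}L(y^s)-z_t .$$
The procedure stops if $\gamma_t=0$. Otherwise it adds any policy satisfying
$$a_t(y^t)-z_t\ge\kappa\gamma_t,$$
where $\kappa\in(0,1]$ is fixed. The standard method, which is the one treated in (5), has *exact pricing*, $\kappa=1$. No column is ever dropped.

The values $z_t$ are nondecreasing and lie in $[-K,K]$. The $\Delta_t$ are nonincreasing, and
$$0\le z^*-z_t\le\Delta_t\le\gamma_t.$$
Throughout, $0<\varepsilon\le1/100$ and $\ell=\log(1/\varepsilon)$, with natural logarithms.

## MAIN RESULTS

We use the following form of the familiar regularity condition of Robinson (12).

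**INTERIORITY CONDITION:**

*For every nonzero $y\in Y$ there is an $x\in S$ with $y\cdot g(x)<0$.*

By compactness there is then a $\mu>0$ with $\max_x\{-y\cdot g(x)\}\ge\mu|y|$ on $Y$. Hence $L(y)\ge\mu|y|-K$ on $Y$.

Greenberg's condition implies this one. Indeed, if $y\in Y$ and $y_i\neq0$, his condition supplies a policy that satisfies all constraints other than the $i$-th and has $y_ig_i<0$. The converse fails. With two equalities his condition needs four policies, whereas three policies whose $g$-values surround the origin suffice here.

Assume the Interiority Condition. The letter $C$ denotes constants depending only on $m,K,\mu,\kappa$. From Step 3 on they may also depend on $n_0$ and on a number $\theta$ defined there.

We shall use one packing fact repeatedly.

> **(P)** Suppose a square matrix of rank at most $d$ has entries of absolute value at most $b$, diagonal entries at least 1, and nonpositive entries above the diagonal. Then it has at most $(1+2b)^d$ rows.

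To see this, note that in the maximum norm the rows are at mutual distance at least 1. They lie in a ball of radius $b$ in a space of dimension at most $d$, so comparison of volumes gives (P).

**Step 1. Large multipliers.** Put $R_0=8K/(\kappa\mu)$. Call iteration $t$ *far* if $|y^t|>R_0$, and *near* otherwise. Let $s<t$ be far. We have
$$a_s(y^s)\ge(1-\kappa)z_s+\kappa L(y^s)\ge\kappa\mu|y^s|-K,\qquad a_s(y^t)\le K .$$
Consequently
$$g_s\cdot\left(\frac{y^t}{|y^t|}-\frac{y^s}{|y^s|}\right)\ge\kappa\mu-\frac{4K}{R_0}=\frac{\kappa\mu}2 .$$
The directions of far multipliers are therefore at mutual distance at least $\kappa\mu/(2K)$. So there are at most $C$ far iterations. At near iterations $\gamma_t\le C$.

**Step 2. Multipliers in a flat.** Let $H\subseteq R^m$ be an affine subspace of dimension at most $r$, where $1\le r\le m$, and let $\eta>0$. We prove
$$\#\{t\text{ near}: y^t\in H,\ \gamma_t\ge\eta\}\le
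\begin{cases}C\eta^{-(r-1)/2},& r\ge2,\\ C(1+|\log\eta|)^2,& r=1.\end{cases}\tag{E1}$$
Enlarge $H$ to dimension $r$ and identify it with $R^r$, taking its point nearest to $0$ as origin.

First consider any finite set of these iterations with $\eta\le\gamma_t<2\eta$. Their values satisfy $z^*-2\eta\le z_t\le z^*$. We can therefore divide them into at most $C$ groups, each with $z_t\in[\lambda-\kappa\eta/2,\lambda]$ for some $\lambda$. Within a group,
$$a_t(y^t)-\lambda\ge\kappa\eta/2,\qquad a_s(y^t)-\lambda\le0\ \ (s<t),\qquad a_s(y^t)-\lambda\le2\eta\ \ (\text{all }s,t).$$

Let $c_t$ be the gradient of $a_t$ on $H$, and discard the last member of the group. For the remaining members, the first two inequalities give $\kappa\eta/(4R_0)\le|c_t|\le K$. Divide these members into classes according to $\sigma/2<|c_t|\le\sigma$, where $\sigma=K,K/2,K/4,\dots$.

Fix a nonempty class and put
$$h=\eta/\sigma\le C,\qquad \nu_t=c_t/|c_t|,\qquad N_{st}=(a_s(y^t)-\lambda)/|c_s| .$$
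The matrix $N$ has rank at most $r+1$. Its diagonal entries are at least $\kappa h/2$, its entries above the diagonal are nonpositive, and all its entries are at most $4h$. In particular,
$$\nu_s\cdot(y^t-y^s)=N_{st}-N_{ss}\le4h .$$
Let $P$ be the convex hull of the multipliers in the class, and let $p_t=y^t+\nu_t$. The last inequality shows that $1-4h\le\operatorname{dist}(p_t,P)\le1$.

The points $p_t$ can be covered by $Ch^{-(r-1)/2}$ balls of radius $\sqrt h$. For $h\ge1/64$ this holds because they lie in a ball of radius $R_0+1$ and $h\le C$.

For $h<1/64$, take a maximal $\sqrt h$-separated subset of the $p_t$. The open balls of radius $\sqrt h/2$ about its points are disjoint and lie in the shell $|\operatorname{dist}(\cdot,P)-1|\le\sqrt h$. By Steiner's formula, the volume of the $u$-neighborhood of $P$ is a polynomial in $u$. Its coefficients are nonnegative and are at most those for a ball containing $P$. The shell thus has volume at most $C\sqrt h$, and the covering bound follows.

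If $p_s$ and $p_t$ lie in the same covering ball, then
$$N_{ss}-N_{st}+N_{tt}-N_{ts}=(\nu_s-\nu_t)\cdot(y^s-y^t)\le\tfrac14|p_s-p_t|^2\le h ,$$
so $N_{st}\ge-5h$. Applying (P) to the corresponding principal submatrix of $2N/(\kappa h)$, we find that each ball accounts for at most $C$ iterations.

The class therefore has at most $C(\sigma/\eta)^{(r-1)/2}$ members. Sum over $\sigma$, and then over the gap ranges beginning at $\eta,2\eta,4\eta,\dots$. For $r\ge2$ both sums are geometric. For $r=1$ each has at most $C(1+|\log\eta|)$ terms. This proves (E1).

**Step 3. The supports of the masters.** In Steps 3 to 6 we assume that $m\ge3$, that $\kappa=1$, and that no initial policy has both $g=0$ and $f=z^*$. Choose $\theta\in(0,1]$ such that every initial policy with $g=0$ has $f\le z^*-\theta$. If there is no such policy, take $\theta=1$.

Let $T$ be the number of iterations with $\Delta_t>\varepsilon$. It is finite by Steps 1 and 2, and these iterations are $1,\dots,T$. We consider only these.

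Call an iteration *regular* if it is near and $y^t$ is interior to $Y$. Every other near multiplier lies in a coordinate hyperplane. By Step 1 and (E1), at most $C\varepsilon^{-(m-2)/2}$ iterations are not regular.

Let $k$ be regular. By complementary slackness, $E_{w^k}(g)=0$, and every policy used by $w^k$ has $a_j(y^k)=z_k$. Carathéodory's theorem gives a set $J_k$ of these policies with affinely independent $g_j$, together with positive weights $w_j$ of sum 1, such that $\sum w_jg_j=0$. Thus $|J_k|\le m+1$, every member of $J_k$ is less than $k$, and
$$\sum_{j\in J_k}w_ja_j(y)=z_k\quad\text{for all }y. \tag{E2}$$

Define
$$M_{jt}=\frac{a_j(y^t)-z_t}{\gamma_t}=\alpha_j\cdot q_t,\qquad \alpha_j=(f_j,-g_j,-1),\quad q_t=\frac{(1,y^t,z_t)}{\gamma_t}.$$
This matrix has rank at most $m+2$. All its entries are at most 1, with $M_{tt}=1$ and $M_{jt}\le0$ for $j<t$. By (E2),
$$\sum_{j\in J_k}w_jM_{jt}=\frac{z_k-z_t}{\gamma_t}. \tag{E3}$$

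A *level* is the set of all regular iterations sharing one value of $z_t$.

**Step 4. There are at most $C\ell^{m+1}$ levels.** By Step 1, it suffices to count the levels that meet an interval $I$ of consecutive near iterations. For $s\le j$ in $I$, call $j$ *$s$-tame* if $M_{jt}\ge-m$ for all $s\le t\le j$.

We first show that for each $s$ there are at most $Q=C\ell$ such indices. Let $D_j$ be the largest absolute determinant of $m+2$ vectors chosen from the unit coordinate vectors and $q_s,\dots,q_j$. It is nondecreasing in $j$, and $1\le D_j\le(C/\varepsilon)^{m+2}$. So the indices $j\ge s$ in $I$ form at most $C\ell$ intervals, on each of which $D_j$ varies by a factor of at most 2.

In one such interval, take a basis attaining $D_j$ at the first index. By Cramer's rule, every $q_t$ of the interval has coordinates of absolute value at most 2 in this basis. If $j$ is an $s$-tame index of the interval, then $|\alpha_j\cdot v|\le C$ for each basis vector $v$. This is because $v$ is either a coordinate vector or some $q_i$ with $s\le i\le j$. Hence $|M_{jt}|\le C$ for all $t$ in the interval. By (P), the interval contains at most $C$ tame indices, which gives the bound $Q$.

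Next, if $s<k$ are in $I$, with $k$ regular and $z_k>z_s$, then $J_k$ contains an $s$-tame index. Indeed, the right side of (E3) is nonnegative for $s\le t\le k$ and positive for $t=s$. The terms with $j<s$ are nonpositive. So there are terms with $j\ge s$, and their sum is nonnegative. The one of largest weight satisfies $w_jM_{jt}\ge-mw_j$ for all these $t$, as required.

Now consider subintervals $[s,s']$ of $I$ in which every regular $k$ has at most $i$ members of $J_k$ that are $\ge s$. Let $V_i$ be the largest number of levels meeting such a subinterval. The preceding paragraph gives $V_0\le1$.

For $i\ge1$, delete the iterations with $z_t=z_s$, and cut what remains immediately after each $s$-tame index. This leaves at most $Q+1$ pieces. If $k$ is regular and lies in one of the pieces, the $s$-tame member of $J_k$ precedes that piece. Therefore
$$V_i\le1+(Q+1)V_{i-1}.$$
It follows that $V_{m+1}\le(Q+2)^{m+1}$, which proves the assertion.

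**Step 5. Supports of size other than two.** To each level attach the support $J=J_k$ of its first iteration $k$. For every $t$ in the level and $j\in J$ we have $a_j(y^t)\le z_k$. By (E2),
$$a_j(y^t)=z_k\qquad(j\in J). \tag{E4}$$
The $g_j$ with $j\in J$ span a space of dimension $|J|-1$. So the multipliers of the level lie in a flat of dimension $m+1-|J|$.

By (E1) and Step 4, the levels with $|J|\ge3$ together contain at most
$$C\ell^{m+3}\varepsilon^{-(m-3)/2}\le C\varepsilon^{-(m-2)/2}$$
iterations.

If $J=\{j\}$, then $g_j=0$ and $f_j=z_k$. Were $j$ a generated policy, exact pricing would give $L(y^j)=z_k$, and so $\Delta_k=0$. Thus $j$ is initial, and $\gamma_t\ge\theta$ on the level. By (E1), all such levels together contain at most $C$ iterations.

**Step 6. Supports of size two.** Here the two vectors $g_j$ are nonzero and point in opposite directions. Designate a policy of weight at least $1/2$ as *heavy*, and the other as *light*. Say that the level has *scale* $\delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ if $\delta<\Delta_t\le2\delta$ at its last iteration $t$.

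Fix a scale $\delta$ that occurs. Let $\tau$ be the last iteration in any of its levels, and put $\lambda=z_\tau$. Then
$$\gamma_t\ge L(y^t)-\lambda>\delta\qquad(t\le\tau).$$
By (E1), each level of this scale has at most $C\delta^{-(m-2)/2}$ iterations.

The value $z$ of such a level is at least $z^*-2\delta$. So the right side of (E3) is at least $-2$ for $t\le\tau$. Its heavy policy $i$ therefore satisfies
$$-5\le M_{it}\le1\qquad(t\le\tau).$$
By (P), at most $n_0+11^{m+2}$ policies are heavy at this scale.

Fix one heavy policy $i$, and put $\nu=g_i/|g_i|$. Different levels with heavy policy $i$ have different light policies, since the pair determines the weights and the value. Set aside the at most $C$ levels whose light policy is initial or was generated at a far iteration.

Let $j_1<\dots<j_n$ be the light policies of the remaining levels of scale $\delta$ with heavy policy $i$. Write
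$$g_{j_p}=-\sigma_p\nu,\qquad \xi_p=\nu\cdot y^{j_p},\qquad e_p=L(y^{j_p})-\lambda .$$
Then $0<\sigma_p\le K$ and $e_p>\delta$. Exact pricing gives
$$a_{j_p}(y)=\lambda+e_p+\sigma_p(\nu\cdot y-\xi_p).$$

For $p<n$, the inequalities $a_{j_p}(y^{j_{p+1}})\le\lambda$ and $a_{j_{p+1}}(y^{j_p})\le L(y^{j_p})$ become
$$\xi_p-\xi_{p+1}\ge e_p/\sigma_p,\qquad e_{p+1}+\sigma_{p+1}(\xi_p-\xi_{p+1})\le e_p. \tag{E5}$$
It follows that $\sigma_p\ge\varepsilon/(2R_0)$ for $p<n$, and that
$$\frac{e_{p+1}}{e_p}+\frac{\sigma_{p+1}}{\sigma_p}\le1. \tag{E6}$$
In particular, both sequences decrease.

Suppose that $e_p,\dots,e_{p+d}$ lie in one interval $[\eta,2\eta)$, where $d\ge1$ and $p+d<n$. Using (E6), the bound $1-x\le\log(1/x)$, and the inequality of arithmetic and geometric means, we obtain
$$\frac{\varepsilon}{2R_0K}\le\frac{\sigma_{p+d}}{\sigma_p}\le\prod_{q=p}^{p+d-1}\log\frac{e_q}{e_{q+1}}\le\left(\frac{\log2}{d}\right)^{d}.$$
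Thus each interval $[\eta,2\eta)$ contains at most $C\ell/\log\ell$ of the $e_p$.

Now take a multiplier $y$ in the level with light policy $j_p$, where $p<n$, and let $z\le\lambda$ be the value of that level. By (E4) and (E5),
$$\nu\cdot y\ge\xi_{p+1}-(\lambda-z)/\sigma_p .$$
Hence
$$L(y)-z\ge a_{j_{p+1}}(y)-z\ge e_{p+1}+(\lambda-z)\left(1-\frac{\sigma_{p+1}}{\sigma_p}\right)\ge e_{p+1}.$$
By (E1), this level has at most $Ce_{p+1}^{-(m-2)/2}$ iterations.

Sum over the intervals with $\eta=\delta,2\delta,\dots$, and add the level with $p=n$ and the levels set aside. The total is at most $C\delta^{-(m-2)/2}\ell/\log\ell$. Summing over the boundedly many heavy policies, and then geometrically over $\delta$, gives $C\varepsilon^{-(m-2)/2}\ell/\log\ell$.

Steps 1 and 2, with $H=R^m$, give the count in part (i) below. That count forces $L(y^t)\to z^*$ in an infinite run, and $L$ is continuous. Steps 3 to 6 give part (ii). This establishes the

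**SHARP DUAL CONVERGENCE THEOREM:**

*Assume the Interiority Condition, and let the masters return arbitrary optimal multipliers.*

*(i) For any $\kappa\in(0,1]$ the multipliers are bounded. The number of iterations with $\gamma_t>\varepsilon$ is at most $C\varepsilon^{-(m-1)/2}$ if $m\ge2$, and at most $C\ell^2$ if $m=1$. Here $C=C(m,K,\mu,\kappa)$. In particular, an infinite run has limit points, and each of them minimizes $L$ on $Y$.*

*(ii) Suppose also that $m\ge3$, that pricing is exact, and that no initial policy has both $g=0$ and $f=z^*$. Then the number of iterations with $\Delta_t>\varepsilon$ is at most*
$$C\,\varepsilon^{-(m-2)/2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad C=C(m,K,\mu,n_0,\theta).$$

We next show that the orders in (i), for $m\ge2$, and in (ii) cannot be lowered. All constraints in our examples are equalities. We specify a program by listing its columns, and $S$ is the compact set of their coefficient vectors $(f,g)$.

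The *standard start* consists of the $2m$ columns $\pm y_i-1$. These policies fulfil Greenberg's condition, and they allow $\mu=1/\sqrt m$ and $\theta=1$. Every example has $K=2$. The letter $c$ denotes positive constants depending only on $m$.

**The ball example.** Let $m\ge2$. Take as initial columns the standard start and the zero function. The other columns are $v\cdot y-1/2$ with $|v|=1$. Then $L(y)=\max\{0,|y|-1/2\}$, and $z_t=0$ throughout.

The optimal multipliers of each master form a polytope, and we always choose a vertex of largest norm. These norms do not increase, so $\Delta_t=\gamma_t$. Once $\Delta_t\le\varepsilon$, every point $(1/2+2\varepsilon)v'$ with $|v'|=1$ has been cut off by a generated column. The vector $v$ of that column satisfies $v\cdot v'>1-4\varepsilon$. The generated vectors therefore form a $\sqrt{8\varepsilon}$-net of the unit sphere of $R^m$, and such a net has at least $c\varepsilon^{-(m-1)/2}$ points.

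**The staged example.** Let $m\ge3$, let $\varepsilon$ be small, and write $y=(\xi,u)\in R\times R^{m-1}$. Let $n$ be the largest integer with $4\sqrt\varepsilon\,(4n)^n\le1/8$. Then $n\ge c\ell/\log\ell$.

Put $\beta=4\varepsilon$ and $\xi_0=-1/(1+\beta)$. For $0\le p<n$ put
$$d_p=4\sqrt\varepsilon\,(4n)^p,\qquad \xi_{p+1}=\xi_p+d_p,\qquad e_p=(3-p/n)\varepsilon,\qquad \sigma_p=e_p/d_p .$$
Then $\xi_n-\xi_0\le1/8$, every $\xi_p$ lies in $[-1,-1/2]$, and $\beta<\sigma_p<1$.

Let $r(\xi)=1/2-\xi^2/4$. Its tangent line at $\xi_p$ is $r_p(\xi)=r(\xi)+(\xi-\xi_p)^2/4$. Use the standard start, and let the other columns be
$$A=\beta\xi,\qquad B_p=\beta\xi+\sigma_p(\xi_{p+1}-\xi),\qquad W_{p,v}=\beta\xi+v\cdot u-r_p(\xi),$$
for $0\le p<n$ and unit vectors $v\in R^{m-1}$.

The first multiplier is $0$. There $A$ vanishes and every other column is negative, so $A$ is generated.

The run continues in stages $p=0,\dots,n-1$. In stage $p$ the master contains the standard start, $A$, the columns $B_0,\dots,B_{p-1}$, and finitely many $W_{q,v}$ with $q\le p$. At the beginning of the stage only $q<p$ occurs.

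Write $B_{-1}=-\xi-1$. The column $A$ strictly increases in $\xi$, the column $B_{p-1}$ strictly decreases, and they agree at $\xi_p$. No column present exceeds $\beta\xi_p$ at $(\xi_p,0)$. So the master has value $\beta\xi_p$, and its optimal multipliers form $\{\xi_p\}\times P$, where
$$P=\{u:\ |u_i|\le1+\beta\xi_p\text{ for all }i,\quad v\cdot u\le r_q(\xi_p)\text{ for each }W_{q,v}\text{ present}\}.$$

For $q>p$ we have
$$\sigma_q(\xi_{q+1}-\xi_p)\le e_q\left(1+\frac1{4n-1}\right)\le e_q+\frac\varepsilon n\le e_p .$$
Therefore, for $u\in P$,
$$L(\xi_p,u)=\beta\xi_p+\max\{e_p,\ |u|-r(\xi_p)\}.$$

As long as $P$ has a vertex $u$ with $|u|>r(\xi_p)+e_p$, choose that vertex. Exact pricing then generates $W_{p,u/|u|}$. When no such vertex remains, choose any vertex. Now $B_p$ is a maximizing column, and generating it ends the stage. Each stage is finite by part (i), because $\gamma_t\ge e_p$.

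Throughout the stages, every value of $L$ encountered so far is at least $\beta\xi_0+2\varepsilon$. This includes $L(0)=0$. Every master value is at most $\beta\xi_0+\varepsilon/2$. Hence $\Delta_t>\varepsilon$.

It remains to estimate the length of stage $p$. Put $\bar r=r(\xi_p)\in[1/4,1/2]$. At the end of the stage, $P$ contains no point $(\bar r+4\varepsilon)v'$ with $|v'|=1$. Such a point satisfies the bounds on $|u_i|$. It also satisfies the cuts from earlier stages, because
$$r_q(\xi_p)\ge \bar r+d_0^2/4=\bar r+4\varepsilon\qquad(q<p).$$
So some $W_{p,v}$ generated in this stage has
$$v\cdot v'>\frac{\bar r}{\bar r+4\varepsilon}\ge1-16\varepsilon .$$
The vectors generated in the stage form a $\sqrt{32\varepsilon}$-net of the unit sphere of $R^{m-1}$. Each of the $n$ stages thus takes at least $c\varepsilon^{-(m-2)/2}$ iterations.

The two examples yield the

**LOWER BOUND THEOREM:**

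*The following hold for programs with $m$ equality constraints and $K=2$ that satisfy Greenberg's condition. The runs use exact pricing, and each multiplier is a vertex of the master's optimal multiplier set.*

*(i) For $m\ge2$ there are one program and one run that have $\gamma_t=\Delta_t>\varepsilon$ for at least $c\varepsilon^{-(m-1)/2}$ iterations, for every small $\varepsilon$. In particular, the hypothesis on initial policies in part (ii) of the preceding theorem cannot be omitted.*

*(ii) For $m\ge3$ and every sufficiently small $\varepsilon$ there are a program and a run from the standard start that have $\Delta_t>\varepsilon$ for at least*
$$c\,\varepsilon^{-(m-2)/2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*iterations.*

For the standard start with $K=2$, the constant in the upper bound depends only on $m$. The upper and lower bounds therefore match on this class.

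We turn to the mixed strategies. If an initial policy has $g=0$ and $f=z^*$, then every $w^t$ is already optimal. Otherwise, apply part (ii) of the Sharp Dual Convergence Theorem with
$$\varepsilon=b\left(\frac{\log t}{t\log\log t}\right)^{2/(m-2)},$$
where $b$ is a sufficiently large constant. For large $t$, fewer than $t$ iterations have certified gap above $\varepsilon$. Thus $z^*-z_t\le\Delta_t\le\varepsilon$, and we obtain the

**PRIMAL RATE THEOREM:**

*Assume the Interiority Condition, $m\ge3$ and exact pricing. In every infinite run the feasible strategies $w^t$ satisfy*
$$0\le z^*-E_{w^t}(f)=O\!\left(\left(\frac{\log t}{t\log\log t}\right)^{2/(m-2)}\right),$$
*where the constant depends on the program and the initial policies.*

## STABILITY

We first ask whether the exponent $(m-2)/2$ survives inexact pricing. Fix $\kappa<1$, and let $\varepsilon$ be small enough that $\kappa(1+2\varepsilon)\le1$. In the ball example, add the constant column $2\varepsilon$ to the program. Use only the standard start, so that the zero column belongs to the program but is not initially present.

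Then $y^1=0$, $z_1=-1$ and $\gamma_1=1+2\varepsilon$. The pricing rule may therefore return the zero column. From then on we price exactly and choose vertices of largest norm. While that norm exceeds $1/2+2\varepsilon$, we have $z_t=0$ and $\Delta_t=2\varepsilon$. By the covering argument, this lasts at least $c\varepsilon^{-(m-1)/2}$ iterations.

Combining this with part (i) of the Sharp Dual Convergence Theorem gives the

**INEXACT PRICING THEOREM:**

*Fix $m\ge2$ and $0<\kappa<1$. Over programs with $K=2$ and runs from the standard start, the largest possible number of iterations with $\Delta_t>\varepsilon$ has exact order $\varepsilon^{-(m-1)/2}$ as $\varepsilon\to0$. A single inexact pricing step suffices to attain this order.*

Finally, we drop the Interiority Condition and assume only that the program is feasible. An optimal multiplier may then fail to exist. Let $m\ge3$ and use exact pricing.

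Following the usual artificial-variable device, adjoin $2m$ policies whose $g$-values are the unit coordinate vectors and their negatives. Give each of them $f=-\Lambda$, where $\Lambda=6K/\varepsilon$, and start from these policies alone.

Dividing the objective and the multipliers by $\Lambda$ turns this into the standard start. Apply part (ii) of the Sharp Dual Convergence Theorem with accuracy $\varepsilon/\Lambda=\varepsilon^2/(6K)$. The enlarged program reaches $\Delta_t\le\varepsilon$, in the original units, within $C(m,K)\,\varepsilon^{-(m-2)}\ell/\log\ell$ iterations.

Let $y$ be the best multiplier found by then, and let $\omega$ be the weight that $w^t$ puts on artificial policies. We continue to write $L$ and $z^*$ for the original program. The enlarged dual function is at least $L$, and feasibility gives $L\ge-K$ on $Y$. Hence
$$-K-1\le L(y)-\varepsilon\le z_t\le K-\omega\Lambda ,$$
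so $\omega\le\varepsilon/2$.

Delete the artificial policies from $w^t$ and renormalize, obtaining $w$. Then $E_w(f)\ge z_t$, because the deleted policies have the lowest objective value. Moreover, $E_w(g)$ is within $\omega/(1-\omega)\le\varepsilon$ of the cone $\{b: b\ \rho\ 0\}$. For every fixed $y'\in Y$ it follows that
$$z^*\le L(y)\le E_w(f)+\varepsilon\le L(y')+\varepsilon(1+|y'|).$$
Letting $\varepsilon\to0$, and then taking the infimum over $y'$, completes the proof of the

**PERTURBATION RATE THEOREM:**

*Let $m\ge3$ and let the program be feasible, with no constraint qualification. Column generation with exact pricing, started from the artificial policies above, finds within*
$$C(m,K)\,\varepsilon^{-(m-2)}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*iterations a multiplier $y\in Y$ and a mixed strategy $w$ on $S$ such that $w$ violates the constraints by at most $\varepsilon$ and $L(y)\le E_w(f)+\varepsilon$. As $\varepsilon\to0$, both $L(y)$ and $E_w(f)$ tend to $z^*$.*

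We do not claim that this last bound is sharp.
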